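# The Likelihood Ratio Statistic and the Minimal Penalty for High-Dimensional Latent Class Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent class models are a standard description of heterogeneity in ordinal questionnaire data. The number of classes is usually chosen by a likelihood ratio test or an information criterion, whose theory keeps the number of items fixed. We determine the size of the likelihood ratio statistic when the number of items $J$ grows with the number of subjects $N$, throughout the range $\log N\ll J\ll N$. If $r$ classes are added to a correctly specified model, twice the gain in log-likelihood is
$$(1+o_P(1))\,r\,d\,\log\log(N/J),$$
where $d$ is the number of item parameters per class. This holds for binary, binomial and unrestricted ordinal items, with no constraint on the fitted parameters. It follows that $\log\log(N/J)$ per parameter is the exact minimal penalty, and that AIC selects the largest model offered. It also follows that maximum likelihood can miss two equally large classes that a spectral test detects. A lower bound on the fitted class proportions removes the iterated logarithm and restores detection at the optimal rate.

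**Keywords:** Ordinal categorical data; latent class model; likelihood ratio test; information criterion; minimal penalty

## 1. Introduction

A questionnaire given to $N$ subjects produces an $N\times J$ matrix $R$ of responses in $\{0,1,\dots,M\}$. Personality inventories, educational assessments and voting records often have hundreds of items. The number of possible response patterns then far exceeds $N$, and approximations that hold $J$ fixed are hard to justify.

The latent class model (Goodman, 1974) divides the subjects into $K$ classes, within which the items are independent. It is usually fitted by maximum likelihood through the EM algorithm (Dempster et al., 1977). The number of classes is then chosen by comparing maximized likelihoods, through a test or through a criterion such as AIC (Akaike, 1974) or BIC (Schwarz, 1978). Simulations indicate that AIC selects too many classes (Nylund et al., 2007).

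Spectral alternatives have been proposed by Lyu and Gu (2025) for binary items and by Qing (2026) for ordinal items. Qing motivates his test in part by the lack of theory for likelihood methods when $J$ grows with $N$. We take up that question: how much likelihood does a superfluous class gain, and how does the likelihood compare with the spectral test?

The known answers concern fixed dimension. For regular mixtures with compact parameter sets, the likelihood ratio statistic converges in law (Dacunha-Castelle and Gassiat, 1999), and every diverging penalty of order $o(N)$ is consistent in probability (Keribin, 2000). Almost sure consistency requires a penalty of order $\log\log N$, by the law of the iterated logarithm (Gassiat and van Handel, 2013). For univariate normal mixtures with an unbounded mean, the statistic diverges (Hartigan, 1985), at rate $\log\log N$ (Bickel and Chernoff, 1993; Liu and Shao, 2004). This costs local power (Hall and Stewart, 2005; Azaïs et al., 2006). Zhang and Volgushev (2025) describe another source of divergence in nonparametric mixtures. In growing dimension, optimal procedures for Gaussian mixtures have been built from moments or characteristic functions (Doss et al., 2023; Liu and Zhang, 2026; Gassiat and Naulet, 2026). We know of no published result giving the exact order of the null likelihood ratio statistic in growing dimension.

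Our contributions are the following.

- We prove that the statistic is asymptotic to $\log\log(N/J)$ times the number of added parameters. The constant is one, whatever the item parameters, class proportions and number of categories. The effect comes from the dimension, since for fixed $J$ the statistic is bounded in probability.
- We locate the exact boundary between consistent and inconsistent information criteria.
- We exhibit two classes of equal size that Qing's statistic detects, while the maximum likelihood two-class fit gives one class vanishing weight. We show that a floor on the fitted proportions repairs the test.

Section 2 sets up the model. Section 3 gives the behavior of the statistic, and Section 4 applies it to selection rules. Section 5 concludes. All proofs are in the appendices.

## 2. Model and problem

### 2.1. Latent class model

We treat two item models together. Each has a sufficient statistic $S(y)\in\mathbb R^q$ and is parametrized by $\mu=\mathbb E S$, which ranges over a closed set $\mathcal U$.

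- *Binomial items*, as in Qing (2026). Here $q=1$, $S(y)=y/M$, $\mathcal U=[0,1]$ and $p_\mu(y)=\binom My\mu^y(1-\mu)^{M-y}$.
- *Unrestricted items.* Here $q=M$, $S(y)=(\mathbf 1_{y=1},\dots,\mathbf 1_{y=M})$, and $p_\mu$ is an arbitrary law on $\{0,\dots,M\}$.

For $M=1$ both give binary items. Put $d=qJ$. For $\mu=(\mu_1,\dots,\mu_J)\in\mathcal U^J\subset\mathbb R^d$ and a response pattern $x$, let $p_\mu(x)=\prod_jp_{\mu_j}(x_j)$ and $S(x)=(S(x_j))_{j\le J}$.

**Definition 1 (Latent class model).** The model with $K$ classes has labels $z_1,\dots,z_N\in[K]$ and class parameters $\theta_1,\dots,\theta_K\in\mathcal U^J$. The rows $R_i$ of $R$ are independent, with $R_i\sim p_{\theta_{z_i}}$.

Let $N_l$ be the size of class $l$, and put $\alpha_l=N_l/N$. The labels are fixed; results for random labels follow by conditioning. Throughout, $M$ and $K$ are fixed and $N\to\infty$.

### 2.2. Problem statement

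Let $\mathcal F_k$ be the set of all mixtures of at most $k$ densities $p_\mu$, $\mu\in\mathcal U^J$. Define
$$\mathcal L(f)=\sum_{i=1}^N\log f(R_i),\qquad \mathcal L_k=\max_{f\in\mathcal F_k}\mathcal L(f).$$
The likelihood ratio statistic for $K_0$ against $K_0+r$ classes is
$$\Lambda_{K_0,r}=2(\mathcal L_{K_0+r}-\mathcal L_{K_0}).$$
Given a fixed $K_{\max}>K$ and a penalty $a=a_N\ge0$ per parameter, the information criterion selects
$$\hat K_a\in\arg\min_{1\le k\le K_{\max}}\bigl\{-2\mathcal L_k+a\,(k(d+1)-1)\bigr\}.$$
We want the size of $\Lambda_{K,r}$ and the penalties for which $\hat K_a$ is consistent.

## 3. Test statistic

### 3.1. Behavior under the null hypothesis

The assumptions restrict only the true model.

**Assumption 1 (Boundedness).** There is a constant $\delta>0$ with $p_{\theta_{lj}}(y)\ge\delta$ for all $l,j,y$.

**Assumption 2 (Class sizes).** There is a constant $c_0>0$ with $\alpha_l\ge c_0$ for all $l$.

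**Assumption 3 (Separation).** If $K\ge2$, then $\Delta=\min_{l\ne l'}\|\theta_l-\theta_{l'}\|$ satisfies $\Delta^2/(\sqrt J+\log N)\to\infty$.

**Assumption 4 (Growth).** $J/\log N\to\infty$ and $J/N\to0$.

For fixed $K$, the first two assumptions are those of Qing (2026). His separation condition gives $\Delta^2\asymp J$, which is stronger than Assumption 3 in our range. We make no assumption about a classification algorithm.

**Theorem 1 (Null behavior).** *Let Assumptions 1–4 hold, and fix $r\ge1$ and $\varepsilon>0$. With probability tending to one:*

*(a)*
$$\left|\frac{\Lambda_{K,r}}{r\,d\,\log\log(N/J)}-1\right|\le\varepsilon;$$

*(b) every maximizer of $\mathcal L$ over $\mathcal F_{K+r}$ has $r$ components whose total weight is at most $\varepsilon$ and whose parameters are at distance at least $1/\varepsilon$ from every $\theta_l$.*

*If $K=1$, then for every fixed $A$ the failure probability is at most $e^{-Ad}$ for all large $N$.*

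In particular, a test that refers $\Lambda_{K,r}$ to the chi-square law with $r(d+1)$ degrees of freedom has size tending to one.

The formula has a simple explanation. The score of a light class at distance $t$ from a true class is nearly Gaussian as long as $t^2\ll\log(N/J)$. A ball of radius $t$ contains about $t^d$ nearly uncorrelated scores, and the square of the largest is about $2\log t^d=d\log t^2$.

The harder half is to show that nothing does better. We separate fitted components near a true class from far ones. The near components form a singular model, but an algebraic identity shows that they gain only $O(d)$. Each far component is rounded at random in a way that preserves its density on average. The loss from this rounding depends on the sum of the *squared* posterior probabilities, which allows a grid coarse enough to give the sharp constant.

### 3.2. Behavior under an under-fitted alternative

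**Theorem 2 (Alternative behavior).** *Let Assumptions 1–4 hold and let $K_0<K$. For some constant $c>0$, we have $\mathcal L_K-\mathcal L_{K_0}\ge cN\Delta^2$ with probability tending to one.*

## 4. Selection rules

### 4.1. Information criteria

**Theorem 3 (Minimal penalty).** *Let Assumptions 1–4 hold.*

*(a) If $\limsup a/\log\log(N/J)<1$, then $\mathbb P(\hat K_a=K_{\max})\to1$.*

*(b) If $\liminf a/\log\log(N/J)>1$, and $aJ=o(N\Delta^2)$ when $K\ge2$, then $\mathbb P(\hat K_a=K)\to1$.*

Part (a) covers AIC and every other constant penalty. Part (b) covers BIC and the penalty $2\log\log N$ of Hannan and Quinn (1979). When $J=N^\gamma$ with $0<\gamma<1$, the minimal penalty is half of the latter.

### 4.2. Comparison with the spectral test

Consider binomial items. Let $\bar R_j$ be the mean of column $j$ and put $\hat v_j=\bar R_j(1-\bar R_j/M)$. The one-class statistic of Qing (2026) is
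$$T_1=\sigma_1(\tilde R)-1-\sqrt{J/N},\qquad \tilde R_{ij}=\frac{R_{ij}-\bar R_j}{\sqrt{N\hat v_j}},$$
where $\sigma_1$ denotes the largest singular value and $0/0=0$.

For a constant $\beta>0$ and signs $\mathbf s\in\{\pm1\}^J$, let $\mathbb P_{\beta,\mathbf s}$ be the law of $N$ independent rows from $\frac12p_{\theta_+}+\frac12p_{\theta_-}$, where
$$\theta_\pm=\tfrac12\mathbf 1\pm\frac{\Delta_0}{2\sqrt J}\,\mathbf s,\qquad \Delta_0^2=\beta\sqrt{J/N}.$$

**Theorem 4 (Classes that the likelihood misses).** *Let Assumption 4 hold.*

*(a) For every $\beta$, both conclusions of Theorem 1, with $K=1$ and $\theta_1=\frac12\mathbf 1$, hold with $\mathbb P_{\beta,\mathbf s}$-probability tending to one.*

*(b) There are constants $C_0,\beta_0$ such that the test rejecting when $T_1>C_0\sqrt{J/N}$ has size tending to zero over one-class models satisfying Assumption 1, and power tending to one under $\mathbb P_{\beta,\mathbf s}$ for all $\beta\ge\beta_0$.*

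*(c) If $M\beta<1$, no test has size tending to zero and power tending to one uniformly in $\mathbf s$.*

By (a), the two-class maximum likelihood estimate of the proportions tends to $(1,0)$, although the model is correct and the truth is $(\frac12,\frac12)$. A penalty above the boundary of Theorem 3 selects one class, and a penalty below it selects $K_{\max}$. By (b) and (c), the spectral statistic detects the two classes at the optimal rate. Seidel and Ševčíková (2004) observed related damage from spurious global maxima in simulations of exponential mixtures.

### 4.3. A floor on the class proportions

In fixed dimension, keeping weights away from zero is a known way to regularize the test (Chen et al., 2001). Here it changes the order of the statistic. Let $\mathcal L_k^\omega$ be the maximum of $\mathcal L$ over mixtures of at most $k$ components, each of weight at least $\omega$.

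**Theorem 5 (Constrained likelihood).** *Fix $r\geq1$ and $0<\omega\le\min(c_0,\frac12)$.*

*(a) Under Assumptions 1–4, there is a constant $a_0$ such that $2(\mathcal L^\omega_{K+r}-\mathcal L^\omega_K)\le a_0d$ with probability tending to one.*

*(b) In the setting of Theorem 4, there are constants $c,C>0$, independent of $\beta$, such that $2(\mathcal L_2^\omega-\mathcal L_1^\omega)\ge(c\beta^2-C)J$ with $\mathbb P_{\beta,\mathbf s}$-probability tending to one.*

With the floor, Theorems 2 and 5(a) show that a sufficiently large constant penalty is consistent. By Theorem 5(b), the constrained test detects at the same rate as the spectral test.

## 5. Conclusion

When $\log N\ll J\ll N$, each superfluous parameter of a latent class model adds $\log\log(N/J)$ to the likelihood ratio statistic, to first order. This fixes the minimal penalty and identifies a range of signals in which the spectral test succeeds and unconstrained maximum likelihood estimation fails.

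The results concern the global maximum, which EM need not find. They are first-order statements about a slowly growing quantity, so they do not supply finite-sample critical values. They also do not determine the power of an exactly calibrated test, whose critical value would lie on the boundary in Theorem 3. The fluctuations of $\Lambda_{K,r}$, the sharp constants outside Assumption 4, and the case of growing $K$ are not treated here.

## Appendix A. Technical proofs

Put
$$L=\log(N/d),\qquad\lambda=\log L,\qquad\kappa=K+r,\qquad f_0=\sum_l\alpha_lp_{\theta_l},\qquad\xi_i=S(R_i)-\theta_{z_i}.$$
Then $\lambda\sim\log\log(N/J)\to\infty$ and $d\lambda=o(N)$. The vectors $\xi_i$ are independent, centered and uniformly sub-Gaussian.

Fix $A\ge1$. "With high probability" means outside an event of probability $O(e^{-Ad})$, to which $o(1)$ is added if $K\ge2$. Constants $c,C>0$ may depend on $A,M,K,r,\delta,c_0$, and $N$ is always large. Lemmas 1–5 and the tools (T1)–(T4) are stated in Appendix B.

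Working item by item gives
$$\mathrm{KL}(p_\mu\|p_{\mu'})\ge c\|\mu-\mu'\|^2,\qquad \mathrm{KL}(p_\mu\|p_{\theta_l})\le C\|\mu-\theta_l\|^2,\tag{1}$$
and $\sum_x\sqrt{p_\mu(x)p_{\mu'}(x)}\le e^{-c\|\mu-\mu'\|^2}$. By Markov's inequality,
$$p_{\theta_l}\bigl\{x:\ p_\mu(x)\ge e^{-c\|\mu-\theta_l\|^2}p_{\theta_l}(x)\bigr\}\le e^{-c\|\mu-\theta_l\|^2/2}.\tag{2}$$

Response probabilities are log-concave in the item parameter. So there is a constant $\rho>0$ such that they are all at least $\delta/2$ within distance $\rho$ of the convex hull of $\theta_{1j},\dots,\theta_{Kj}$. Their logarithms are smooth there, with bounded derivatives. If $\|\mu_j-\theta_{lj}\|\le\rho$ for all $j$ in a set $E$, then
$$\sum_{j\in E}\log\frac{p_{\mu_j}(x_j)}{p_{\theta_{lj}}(x_j)}=\langle v,S(x)-\theta_l\rangle-\chi,\qquad\|v\|^2\le C\|\mu-\theta_l\|^2,\quad0\le\chi\le C\|\mu-\theta_l\|^2.\tag{3}$$
The pair $(v,\chi)$ is Lipschitz in $\mu$ when $\|\mu-\theta_l\|$ is bounded.

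For a mixture $f=\sum_k\pi_kp_{\mu_k}$ with positive weights and $\mathcal L(f)>-\infty$, define
$$w_{ik}=\frac{\pi_kp_{\mu_k}(R_i)}{f(R_i)},\qquad n_{kl}=\sum_{i:z_i=l}w_{ik},\qquad n_k=\sum_iw_{ik},\qquad\bar\mu_k=\frac1{n_k}\sum_iw_{ik}S(R_i).$$
The EM step replaces $(\pi_k,\mu_k)$ by $(n_k/N,\bar\mu_k)$. By Jensen's inequality, it increases $\mathcal L$ by at least
$$N\,\mathrm{KL}\bigl((n_k/N)_k\,\|\,(\pi_k)_k\bigr)+\sum_kn_k\,\mathrm{KL}(p_{\bar\mu_k}\|p_{\mu_k}).\tag{4}$$
Updating only the $\mu_k$ gains at least the second term. Hence every maximizer over $\mathcal F_\kappa$, after components of weight zero are discarded, satisfies
$$n_k=N\pi_k,\qquad\mu_k=\bar\mu_k.\tag{5}$$

### A.1. Proof of Theorem 1

Fix a small $\varepsilon>0$. We work on the events of the lemmas.

**Part 1: Lower bound.** In this part $p=p_{\theta_1}$ and $n=N_1$. Expectations of functions of $x$ are under $p$, and sums over $i$ run over class 1.

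Put $T=L/\lambda$, so that $T=o(L)$ and $T=o(d)$. Take a maximal $\sqrt\lambda$-separated subset of the cube $\theta_1+[-\sqrt{T/d},\sqrt{T/d}]^d$ that contains $\theta_1$. Comparing volumes, it has at least $(cT/\lambda)^{d/2}$ points. Remove $\theta_1$ and choose disjoint subsets $\mathcal P_1,\dots,\mathcal P_r$ of a common size $Q$, with $\log Q\sim d\lambda/2$.

Let $X_\mu=p_\mu/p$ and $\sigma_\mu=\|X_\mu\|_2$. Let $e_j$ be the $j$th factor of $X_\mu$, scaled to have unit $L^2$ norm. Then $\mathbb Ee_j\ge\sqrt\delta$ and $\mu_j=\mathbb E[e_jS(x_j)]/\mathbb Ee_j$. Hence $\|\mu_j-\mu_j'\|\le C\|e_j-e_j'\|_2$, that is, $\mathbb Ee_je_j'\le1-c\|\mu_j-\mu_j'\|^2$. Multiplying over $j$, distinct points of the separated set satisfy
$$0\le\frac{\mathbb EX_\mu X_{\mu'}}{\sigma_\mu\sigma_{\mu'}}\le e^{-c\lambda}.$$
Taking $\mu'=\theta_1$ gives $\sigma_\mu\ge e^{c\lambda}$.

Put $B=e^{L/8}$ and $\bar X_\mu=\min(X_\mu,B)$. By (3), $\mathbb EX_\mu^{20}\le e^{CT}$, so
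$$\mathbb E(X_\mu-\bar X_\mu)^2\le B^{-18}e^{CT}\le(d/N)^2.$$
The functions $\psi_\mu=(\bar X_\mu-\mathbb E\bar X_\mu)/\sigma_\mu$ are therefore centered and bounded by $B$. Uniformly, their variances are $1+o(1)$ and their covariances are $o(1)$. Put $W_\mu=n^{-1/2}\sum_i\psi_\mu(R_i)$.

We combine a second moment bound with concentration, as in Frieze (1990). Let $u^2=2(1-\varepsilon)\log Q$, so that $uB/\sqrt n\to0$. By (T3) and Bernstein's inequality, for $\mu\ne\mu'$,
$$\mathbb P(W_\mu\ge u)\ge e^{-(1+o(1))u^2/2},\qquad\mathbb P(W_\mu+W_{\mu'}\ge2u)\le e^{-(1-o(1))u^2}.$$
The number $V$ of points $\mu\in\mathcal P_k$ with $W_\mu\ge u$ thus satisfies $\mathbb EV\ge1$ and $\mathbb EV^2\le e^{o(u^2)}(\mathbb EV)^2$. So $W^*=\max_{\mathcal P_k}W_\mu$ is at least $u$ with probability at least $e^{-o(u^2)}$.

Bernstein's inequality gives $\mathbb EW^*\le Cu$, and (T4) then gives
$$\mathbb P(|W^*-\mathbb EW^*|\ge\varepsilon u)\le2e^{-c\varepsilon^2u^2}.$$
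These bounds force $\mathbb EW^*\ge(1-\varepsilon)u$. Hence, with high probability, each $\mathcal P_k$ contains a point $\mu_k$ with $W_{\mu_k}\ge(1-2\varepsilon)u$.

Let $\Psi=\sum_k\psi_{\mu_k}$. Since $B^4\log Q=o(n)$, Hoeffding's inequality and a union bound over the $Q^r$ choices give $n^{-1}\sum_i\Psi(R_i)^2\le r+o(1)$ with high probability. Define
$$f_1=p+\sum_{k=1}^r\frac{u}{\sqrt n\,\sigma_{\mu_k}}(p_{\mu_k}-p)\in\mathcal F_{r+1}.$$
Then $f_1/p\ge1+un^{-1/2}(\Psi-rd/N)$, and the right side is uniformly $1+o(1)$. Expanding the logarithm,
$$\sum_i\log\frac{f_1(R_i)}{p(R_i)}\ge(1-2\varepsilon)ru^2-(1+o(1))\frac{ru^2}2-o(d).$$
Replace $p$ by $f_1$ in $f_0$. By Lemma 1(c), $\mathcal L(f_0)\le\sum_{i=1}^N\log(\alpha_{z_i}p_{\theta_{z_i}}(R_i))+1$. Therefore
$$\mathcal L_{K+r}-\mathcal L(f_0)\ge(1-6\varepsilon)\,rd\lambda/2.\tag{6}$$

**Part 2: Near and far components.** In Parts 2–4 we allow $r=0$. Let $\hat f=\sum_k\pi_kp_{\mu_k}$ be a maximizer over $\mathcal F_\kappa$, and put $\Gamma=\mathcal L(\hat f)-\mathcal L(f_0)\ge0$. Lemma 2 gives
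$$n_{kl}\|\mu_k-\theta_l\|^2\le CN\qquad\text{for all }k,l.\tag{7}$$
For each $l$, some component has $n_{kl}\ge c_0N/\kappa$, and so lies within a constant $t_0$ of $\theta_l$. These $K$ components are distinct because $\Delta\to\infty$. Thus at most $r$ of the distances $\min_l\|\mu_k-\theta_l\|$ exceed $t_0$.

Choose deterministic constants $t_0<t_1<\dots<t_{r+1}$, each large enough in terms of its predecessor and $\varepsilon$ for the requirements below. One of the $r+1$ intervals between consecutive constants contains none of the distances. Call it $(t,t']$. A component is *near* if its distance is at most $t$, and *far* if its distance exceeds $t'$. Until the end of Part 4, the constants $c,C$ may depend on $t$ but not on $t'$.

The set $F$ of far components has $|F|\le r$. By (5) and (7), its total weight satisfies
$$\pi_F\le C/t'^2\le\varepsilon.\tag{8}$$
Let $f_*$ be the normalized mixture of the near components. We show that it belongs to the class $\mathcal N(t,b)$ of Lemma 4, for a constant $b=b(t)$.

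Let $E$ be the set of items on which some near component differs from its class parameter by more than $\rho$. Then $|E|\le\kappa t^2/\rho^2$. Fix a class $l$ and a pattern $x$. By Lemma 1(b), at least $c_0\delta^{|E|}N/2$ subjects of class $l$ agree with $x$ on $E$. For some $k$, the $w_{ik}$ of these subjects sum to at least $b_0N$, where $b_0=b_0(t)>0$.

By (7), $\|\mu_k-\theta_l\|^2\le C/b_0<t'^2$. So this component is near, and its class is $l$. By (5), $\pi_k\ge b_0$. Also by (5), for $j\in E$ the parameter $\mu_{kj}$ is an average that gives weight at least $b_0$ to $S(x_j)$. Hence $p_{\mu_{kj}}(x_j)\ge(b_0/M)^M$ for $j\in E$. For $j\notin E$ this probability is at least $\delta/2$. This proves the claim.

Let $D_i=\log(f_*(R_i)/f_0(R_i))$, and let $H,D',D''$ be given by Lemma 4. If $F$ is empty, that lemma gives $\Gamma\le Cd$. In particular,
$$0\le\mathcal L_K-\mathcal L(f_0)\le Cd.\tag{9}$$

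**Part 3: Far components are carried by few subjects.** Suppose that $F$ is nonempty, and put
$$w_i=\sum_{k\in F}w_{ik},\qquad\nu=\sum_iw_i^2.$$
For $k\in F$, we have $w_{ik}\le C\pi_ke^{-D_i}p_{\mu_k}(R_i)/p_{\theta_{z_i}}(R_i)$.

Lemma 4 gives $\sum_iD_i^2\le CH\le CN$, so $|D_i|\le t'$ for all but $CN/t'^2$ subjects. By (2) and Lemma 1(b), the ratios $p_{\mu_k}(R_i)/p_{\theta_{z_i}}(R_i)$, $k\in F$, are at most $e^{-ct'^2}$ for all but $CN/t'^2$ subjects. Every remaining subject has $w_i\le\pi_F/2$. Since $\sum_iw_i=N\pi_F$, the Cauchy–Schwarz inequality on the exceptional subjects gives
$$N\pi_F\le C\sqrt{N\nu}/t'.\tag{10}$$

This has two consequences. First, $\|w\|_{4/3}\le\|w\|_1^{1/2}\|w\|_2^{1/2}$, so Hölder's inequality and Lemma 4 give
$$\sum_iw_i|D_i|\le\|w\|_{4/3}\|D'\|_4+\|w\|_2\|D''\|_2\le C\sqrt{\nu H/t'}+C\sqrt{\nu d}.\tag{11}$$

Second, the numbers $y_i=f_*(R_i)/\hat f(R_i)=(1-w_i)/(1-\pi_F)$ lie in $(0,2]$ and sum to $N$. On that interval $y-1-\log y\ge(y-1)^2/4$. Thus
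$$\mathcal L(\hat f)-\mathcal L(f_*)=\sum_i(y_i-1-\log y_i)\ge\tfrac14(\nu-N\pi_F^2)\ge\nu/8,$$
where the last step uses (10). Since $\mathcal L(f_*)-\mathcal L(f_0)\ge-CH$,
$$\nu\le C(\Gamma+H).\tag{12}$$

**Part 4: Upper bound.** Lemma 5, Lemma 4 and (11) give
$$\Gamma\le(|F|+o(1))\frac{d\lambda}2-cH+C\sqrt{\nu H/t'}+C\sqrt{\nu d}.$$
By (12), the last two terms are at most $C(\Gamma+H)/\sqrt{t'}+\sqrt{t'}\,d$. Take $t'$ so large that $C/\sqrt{t'}\le\min(c,\varepsilon)$ and $t'\ge1/\varepsilon$. The terms in $H$ then have a nonpositive sum, and $\sqrt{t'}\,d=o(d\lambda)$. Therefore
$$(1-\varepsilon)\Gamma\le(|F|+o(1))\,d\lambda/2.\tag{13}$$
This also holds when $F$ is empty.

**Part 5: Conclusion.** Since $|F|\le r$ and $\varepsilon$ is arbitrary, (6), (9) and (13) prove (a). For small $\varepsilon$, (6) and (13) force $|F|=r$, and (8) then proves (b). For $K=1$, the failure probability is $O(e^{-Ad})$ with $A$ arbitrary. ∎

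### A.2. Proof of Theorem 2

Take a maximizer over $\mathcal F_{K_0}$. Each class $l$ has a component with $n_{kl}\ge c_0N/K$. Since $K_0<K$, two classes share such a component, which is at distance at least $\Delta/2$ from one of them. Lemma 2 gives $\mathcal L_{K_0}-\mathcal L(f_0)\le CN-cN\Delta^2$. Finally, $\mathcal L_K\ge\mathcal L(f_0)$ and $\Delta\to\infty$. ∎

### A.3. Proof of Theorem 3

If $K\ge2$, then $ad=o(N\Delta^2)$ in both cases. In case (a) this follows from $d\lambda=o(N)$. So Theorem 2 excludes every $k<K$. For $k\ge K$, Theorem 1 shows that the criterion at $k$ minus the criterion at $K$ equals
$$(k-K)(d+1)\{a-(1+o_P(1))\lambda\}.$$
With probability tending to one, its minimum over $K\le k\le K_{\max}$ is at $K_{\max}$ in case (a) and at $K$ in case (b). ∎

### A.4. Proof of Theorem 4

**Parts (a) and (c).** We use a standard second moment calculation (compare Banks et al., 2018). Let $\mathbb P_0$ be the one-class law with $\theta_1=\frac12\mathbf 1$, and put $Z_{\mathbf s}=d\mathbb P_{\beta,\mathbf s}/d\mathbb P_0$. Then
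$$\mathbb E_0Z_{\mathbf s}Z_{\mathbf s'}=\Bigl\{\frac12\sum_\pm\prod_j\Bigl(1\pm\frac{\Delta_0^2s_js_j'}J\Bigr)^M\Bigr\}^N\le\cosh^N\Bigl(\frac{M\Delta_0^2\langle\mathbf s,\mathbf s'\rangle}J\Bigr)\le\exp\Bigl(\frac{M^2\beta^2\langle\mathbf s,\mathbf s'\rangle^2}{2J}\Bigr).$$
Taking $\mathbf s'=\mathbf s$ gives $\mathbb P_{\beta,\mathbf s}(\mathcal E)^2\le e^{M^2\beta^2J/2}\,\mathbb P_0(\mathcal E)$ for every event $\mathcal E$. Theorem 1 with $A>M^2\beta^2/2$ proves (a).

If $M\beta<1$, averaging over independent uniform signs bounds the second moment of the averaged likelihood ratio by $(1-M^2\beta^2)^{-1/2}$. A test whose size tends to zero then has average power tending to zero. This proves (c).

**Part (b).** Let $m_j$ be the population mean of item $j$, and put $v_j=m_j(1-m_j/M)$. Under either hypothesis, Hoeffding's inequality gives
$$\max_j|\hat v_j/v_j-1|=O_P\bigl(\sqrt{\log J/N}\bigr)=o_P\bigl(\sqrt{J/N}\bigr).$$

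Under the null hypothesis, the matrix with entries $(R_{ij}-m_j)/\sqrt{v_j}$ has independent, isotropic, sub-Gaussian rows. Its norm is at most $\sqrt N+C\sqrt J$ with probability at least $1-2e^{-J}$ (Vershynin, 2018, Theorem 4.6.1). Centering the columns does not increase the norm. This gives $C_0$.

Under $\mathbb P_{\beta,\mathbf s}$, we have $v_j=M/4$. The variable $\langle\mathbf s,R_i\rangle/\sqrt{JM/4}$ has variance $1-\Delta_0^2/J+M\Delta_0^2$ and bounded fourth central moment. Its sample variance differs from this by $O_P(N^{-1/2})$. Hence $T_1\ge(M\beta/2-1-o_P(1))\sqrt{J/N}$. ∎

### A.5. Proof of Theorem 5

**Part (a).** Let $f$ attain $\mathcal L^\omega_{K+r}$. Since $f_0$ is feasible, $\mathcal L(f)\ge\mathcal L(f_0)$. By (13), $\mathcal L_{K+r}-\mathcal L(f)=o(N)$. So (4) and Pinsker's inequality give $n_k\ge\omega N/2$ for every component.

By Lemma 2, (7) holds, and every component lies within a constant $t=t(\omega)$ of some $\theta_l$. Updating only the $\mu_k$ respects the constraint, so $\mu_k=\bar\mu_k$. All weights are at least $\omega$, and the argument of Part 2 of Section A.1 gives $f\in\mathcal N(t,b)$ for a constant $b$. Lemma 4 yields $\mathcal L(f)\le\mathcal L(f_0)+Cd\le\mathcal L_K^\omega+Cd$.

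**Part (b).** Let $p=p_{\frac12\mathbf 1}$, $f_1=\frac12p_{\theta_+}+\frac12p_{\theta_-}$ and $g=f_1/p-1$. The first identity in Section A.4, for one row, gives $\|g\|_2^2\ge\binom{MJ}2\Delta_0^4/J^2\ge\Delta_0^4/4$. Lemma 3(a) with $t=1$ gives $\|g\|_1^2\ge c\Delta_0^4$. Hence
$$\sum_x\sqrt{f_1(x)p(x)}\le1-\|g\|_1^2/8\le e^{-c\beta^2J/N}.$$
By Markov's inequality, $\mathcal L(f_1)-\mathcal L(p)\ge c\beta^2J$ with probability tending to one.

Let $\bar S$ be the mean of the $S(R_i)$. Since $\Delta_0\to0$, the vector $\sqrt N(\bar S-\frac12\mathbf 1)$ is sub-Gaussian with a constant independent of $\beta$. By (1), with probability tending to one,
$$\mathcal L_1-\mathcal L(p)=N\,\mathrm{KL}(p_{\bar S}\|p)\le CJ.$$
Since $f_1$ is feasible, the claim follows. ∎

## Appendix B. Technical lemmas

Besides the usual inequalities of Bernstein, Hoeffding, Burkholder and Vapnik–Chervonenkis, we use four published results.

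**(T1)** (O'Donnell, 2014, Theorem 10.21.) On a finite product probability space whose one-coordinate atoms have mass at least $\delta$, a function $g$ of degree at most $n$ satisfies $\|g\|_s\le(s/\delta)^{n/2}\|g\|_2$ for $s\ge2$.

**(T2)** (Warren, 1968; Haussler, 1995.) Suppose that $\phi_u(x)$ is, for each $x$, a polynomial of degree at most $n$ in $u\in\mathbb R^m$. Then $\{\phi_u\}$ has pseudo-dimension at most $Cm\log(en)$. After clipping to $[-\tau,\tau]$, its $\eta$-entropy in $L^2$ of any probability measure is at most $Cm\log(en)\log(e\tau/\eta)$, for $0<\eta\le\tau$.

**(T3)** (Kolmogorov; see Ledoux and Talagrand, 1991, Lemma 8.1.) Let $W$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centered variables bounded by $B$, with variance $1+o(1)$. If $u\to\infty$ and $uB/\sqrt n\to0$, then $\mathbb P(W\ge u)\ge e^{-(1+o(1))u^2/2}$.

**(T4)** (Talagrand's inequality; Klein and Rio, 2005.) For $n$ i.i.d. observations, let $W^*$ be the maximum of $n^{-1/2}\sum_i\psi(R_i)$ over finitely many centered functions bounded by $B$, with variances at most 2. Then
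$$\mathbb P(|W^*-\mathbb EW^*|\ge y)\le2\exp\Bigl(-\frac{cy^2}{1+(\mathbb EW^*+y)B/\sqrt n}\Bigr).$$

**Lemma 1 (Concentration).** *With high probability the following hold.*

*(a) For every unit vector $v$ and every nonempty $I\subset[N]$,*
$$\sum_{i\in I}\langle v,\xi_i\rangle^2\le C\{d+|I|\log(eN/|I|)\}.$$

*(b) For every class $l$ and every set $\mathcal H=\{x:\sum_j\phi_j(x_j)\ge0\}$, where the $\phi_j$ take values in $[-\infty,\infty)$,*
$$\bigl|\#\{i:z_i=l,\ R_i\in\mathcal H\}-N_l\,p_{\theta_l}(\mathcal H)\bigr|\le C\sqrt{Nd}.$$

*(c) For all $i$ and all $l\ne z_i$, we have $p_{\theta_l}(R_i)\le e^{-c\Delta^2}p_{\theta_{z_i}}(R_i)$.*

**Lemma 2 (Location of components).** *On the event of Lemma 1, every $f\in\mathcal F_\kappa$ with finite log-likelihood satisfies*
$$\mathcal L(f)-\mathcal L(f_0)\le CN-c\sum_{k,l}n_{kl}\|\mu_k-\theta_l\|^2.$$

**Lemma 3 (Short sums of likelihood ratios).** *Fix $m$ and $t$, and let $\theta$ satisfy Assumption 1. Consider the functions $g=\sum_{k=1}^m\gamma_kp_{\mu_k}/p_\theta$ with $\gamma_k\in\mathbb R$ and $\|\mu_k-\theta\|\le t$. With norms taken under $p_\theta$, and constants depending on $m,t$:*

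*(a) $\|g\|_s\le e^{Cs}\|g\|_2$ for $s\ge2$, and $\|g\|_1\ge c\|g\|_2$;*

*(b) for $0<\eta\le1$, the $\eta$-entropy in $L^2$ of the set of such $g$ with $\|g\|_2\le1$ is at most $Cd\log^2(e/\eta)$.*

That low-order moments determine a short mixture of product laws is known (Chen and Moitra, 2019; Gordon and Schulman, 2022). Doss et al. (2023) used moment tensors to bound the local entropy of bounded Gaussian mixtures. Lemma 3 is the quantitative form of these ideas needed here.

Let $\mathcal N(t,b)$ be the set of $f\in\mathcal F_\kappa$ with the following two properties.

- Every component lies within $t$ of some $\theta_l$. We say that it is *attached* to class $l$.
- For every class $l$ and pattern $x$, some component attached to $l$ has weight at least $b$ and satisfies $p_{\mu_{kj}}(x_j)\ge b$ for all $j$.

**Lemma 4 (Near mixtures).** *Fix $t$ and $b$, on which constants may depend. With high probability, for every $f\in\mathcal N(t,b)$ there is $H\in[d,CN]$ such that the vector with entries $D_i=\log(f(R_i)/f_0(R_i))$ satisfies*
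$$-CH\le\sum_iD_i\le-cH+Cd.$$
*Moreover, $D=D'+D''$ with $\sum_iD_i'^4\le CH^2/N$ and $\sum_iD_i''^2\le Cd$.*

**Lemma 5 (Randomized rounding).** *With high probability the following holds. Let $\hat f\in\mathcal F_\kappa$ satisfy (5), let $F$ be a proper subset of its components, and let $f_*$ be the normalized mixture of the others. Suppose that all $D_i=\log(f_*(R_i)/f_0(R_i))$ are finite. Put $w_i=\sum_{k\in F}w_{ik}$ and $\nu=\sum_iw_i^2$. Then, with a deterministic $o(1)$,*
$$\mathcal L(\hat f)-\mathcal L(f_0)\le(|F|+o(1))\frac{d\lambda}2+C\sqrt{d\nu}+\sum_iD_i+\sum_iw_i|D_i|.$$

### B.1. Proof of Lemma 1

For fixed $v$ and $I$, we have $\mathbb E\exp(c\sum_{i\in I}\langle v,\xi_i\rangle^2)\le2^{|I|}$. Markov's inequality and a union bound give (a). The union is over a $\frac12$-net of the sphere with at most $5^d$ points, and over the at most $(eN/m)^m$ sets of each size $m$.

The sets in (b) are halfspaces in the indicator coding of the responses, so their VC dimension is at most $MJ+1$. The expected maximal deviation is at most $C\sqrt{Nd}$, and the bounded differences inequality gives (b).

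By (2), part (c) fails with probability at most $NKe^{-c\Delta^2/2}=o(1)$. It is vacuous for $K=1$. ∎

### B.2. Proof of Lemma 2

Since $\sum_kw_{ik}\log(\pi_k/w_{ik})\le0$, we have $\log f(R_i)\le\sum_kw_{ik}\log p_{\mu_k}(R_i)$. Also $f_0(R_i)\ge c_0p_{\theta_{z_i}}(R_i)$.

Let $\bar\mu_{kl}$ be the mean of the $S(R_i)$ in class $l$, with weights $w_{ik}$. Log-likelihood ratios are affine in $S$, so
$$\mathcal L(f)-\mathcal L(f_0)\le CN+\sum_{k,l}n_{kl}\bigl\{\mathrm{KL}(p_{\bar\mu_{kl}}\|p_{\theta_l})-\mathrm{KL}(p_{\bar\mu_{kl}}\|p_{\mu_k})\bigr\}.$$
Jensen's inequality and Lemma 1(a) give
$$n_{kl}\|\bar\mu_{kl}-\theta_l\|^2\le\sup_{\|v\|=1}\sum_i\langle v,\xi_i\rangle^2\le CN.$$
Now apply (1) and the inequality $\|\bar\mu_{kl}-\mu_k\|^2\ge\frac12\|\mu_k-\theta_l\|^2-\|\bar\mu_{kl}-\theta_l\|^2$. ∎

### B.3. Proof of Lemma 3

For each item choose an orthonormal basis $1,\phi_{j1},\dots,\phi_{jM}$ of $L^2(p_{\theta_j})$. Then
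$$\frac{p_{\mu_k}}{p_\theta}=\prod_j\Bigl(1+\sum_{y=1}^Mu_k(j,y)\phi_{jy}\Bigr),\qquad u_k\in\mathbb R^{MJ},\quad\|u_k\|\le Ct.$$
Put $\mathsf M_n=\sum_k\gamma_ku_k^{\otimes n}$. For a tensor of order $n$, let $\|\cdot\|_*$ be the Euclidean norm of the entries whose $n$ indices belong to distinct items. The part $g_n$ of $g$ of degree $n$ satisfies $\|g_n\|_2=\|\mathsf M_n\|_*/\sqrt{n!}$.

For $n\ge m$,
$$\sum_{k=1}^m\gamma_k\,(u_k-u_1)\otimes\cdots\otimes(u_k-u_m)\otimes u_k^{\otimes(n-m)}=0,$$
because the $k$th term has a zero factor. Expanding the product and isolating $\mathsf M_n$ gives
$$\|\mathsf M_n\|_*\le\sum_{e=1}^m\binom me(Ct)^e\|\mathsf M_{n-e}\|_*.$$
For $n<m$, we have $\|\mathsf M_n\|_*\le\sqrt{m!}\,\|g\|_2$. By induction,
$$\|g_n\|_2\le\frac{C^{n+1}}{\sqrt{n!}}\|g\|_2.\tag{14}$$
Apply (T1) to each $g_n$, and sum using $\sum_ny^n/\sqrt{n!}\le\sqrt2e^{y^2}$. This proves the first claim in (a). The second follows from $\|g\|_2^2\le\|g\|_1^{2/3}\|g\|_4^{4/3}$.

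For (b), truncate $g$ at degree $n_0=\lceil C\log(e/\eta)\rceil$. By (14), the $L^2$ error is at most $\eta/4$. The truncation has bounded $L^4$ norm, so clipping it at $\pm C/\eta$ adds an error of at most $\eta/4$. At each $x$, the truncation is a polynomial of degree at most $n_0+1$ in the $m(MJ+1)$ variables $(\gamma_k,u_k)$. Now apply (T2). ∎

### B.4. Proof of Lemma 4

**Step 1. Population bounds.** Let $\mathsf P$ give the pair $(l,x)$ mass $\alpha_lp_{\theta_l}(x)$. Norms of functions are taken under $\mathsf P$. Define
$$1+g(l,x)=\frac{\sum_{k\text{ attached to }l}\pi_kp_{\mu_k}(x)}{\alpha_lp_{\theta_l}(x)},\qquad G=\log(1+g),\qquad G_i=G(z_i,R_i).$$
Then $\mathsf Pg=0$.

Let $E_k$ be the set of items on which component $k$ differs from its class parameter by more than $\rho$. Its size is bounded. Apply (3) outside $E_k$, and call the resulting vector $v_k$. Use the second defining property of $\mathcal N(t,b)$ for the lower bound on $G$. This gives
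$$|G(l,x)|\le C+\max_k|\langle v_k,S(x)-\theta_l\rangle|,\qquad\|v_k\|\le C.\tag{15}$$
In particular $|G|\le C\sqrt J$ everywhere. Lemma 1(c) and Assumption 3 then give $D_i=G_i+O(1/N)$, so it suffices to treat the $G_i$.

By (15), $\|e^{\pm G}\|_s\le e^{Cs}$, and $\|g\|_2\le C$. For two members of the class, $|G-\tilde G|\le|g-\tilde g|(e^{-G}+e^{-\tilde G})$. Hölder's inequality and Lemma 3(a), applied within each class, yield
$$\|G-\tilde G\|_s\le e^{Cs}\|g-\tilde g\|_2,\qquad s\ge2.\tag{16}$$
This also holds with $\tilde g=\tilde G=0$. Moreover,
$$c\|g\|_2^2\le-\mathsf PG\le C\|g\|_2^2.\tag{17}$$
The lower bound follows from Pinsker's inequality and $\|g\|_1\ge c\|g\|_2$. The upper bound follows from $g-G\le g^2e^{-G}$ and Hölder's inequality.

**Step 2. Reduction to a finite class.** Lemma 1(a) has two consequences for every unit vector $v$. The sum of $\langle v,\xi_i\rangle^2$ over any $O(d/L)$ subjects is $O(d)$. Hence at most $d/L$ subjects have $|\langle v,\xi_i\rangle|>C\sqrt L$. By (15),
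$$|I|=O(d/L)\quad\Longrightarrow\quad\sum_{i\in I}(|G_i|+G_i^2)=O(d).\tag{18}$$

Divide $\mathcal N(t,b)$ according to the attachments and the sets $E_k$. In each part take an $\eta_0$-net of the weights and parameters, with $\eta_0=e^{-2L}$. The union $\mathcal N_0\subset\mathcal N(t,b)$ of these nets satisfies $\log|\mathcal N_0|\le CdL$.

Let $\tilde f$ be the net point of $f$. For all but $O(d/L)$ subjects, the inner products of $\xi_i$ with $v_k$, $\tilde v_k$ and $(v_k-\tilde v_k)/\eta_0$ are $O(\sqrt L)$ for every $k$. For these subjects, (3) and (15) give
$$|G_i-\tilde G_i|\le\eta_0e^{C\sqrt L}\le d/N.$$
Apply (18) to the others. Both $\sum_i|G_i-\tilde G_i|$ and $\sum_i(G_i-\tilde G_i)^2$ are then at most $Cd$. So it suffices to treat $f\in\mathcal N_0$.

**Step 3. Clipping.** Consider the $O(L)$ radii $h=2^m\sqrt{d/N}\le C$, $m=0,1,\dots$. Fix one, and restrict to $f\in\mathcal N_0$ with $\|g\|_2\le h$. Let $\bar G$ be $G$ clipped at $\pm\tau$, where $\tau=he^{L/8}$.

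Taking $s=cL$ in (16) gives $\mathsf P(|G|>\tau)\le e^{-cL^2}$. Hence $|\mathsf P\bar G-\mathsf PG|\le d/N$. The probability that at least $n$ subjects are clipped is at most $(eNe^{-cL^2}/n)^n$. For $n=\lceil C_1d/L\rceil$, this is at most $e^{-cC_1dL}$. With $C_1$ large, a union bound over $\mathcal N_0$ and (18) give
$$\sum_i\bigl\{|G_i-\bar G_i|+(G_i-\bar G_i)^2\bigr\}\le Cd.$$
Bernstein's inequality, (16) and the same union bound give
$$\sum_i\bar G_i^4\le CNh^4+C\tau^4dL\le CNh^4.$$

**Step 4. Chaining.** By Lemma 3(b), the functions $g$ under consideration have an $h2^{-m}$-net of log-cardinality at most $Cd(m+1)^2$. Chain from $0$ through these nets for $m\le\lceil\log_2L\rceil$, and then to $\mathcal N_0$. By (16) and Bernstein's inequality, with high probability,
$$\Bigl|\sum_i\bar G_i-N\mathsf P\bar G\Bigr|\le C\sum_m\bigl\{h2^{-m}(m+1)\sqrt{Nd}+\tau d(m+1)^2\bigr\}+C\bigl\{hL^{-1}\sqrt{NdL}+\tau dL\bigr\}\le Ch\sqrt{Nd}.$$
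The union over the radii is absorbed because $L\le d$.

Given $f$, take the smallest radius $h\ge\|g\|_2$ and put $H=Nh^2$. Then $H/4-d\le N\|g\|_2^2\le H$, and Steps 3 and 4 give
$$\Bigl|\sum_iG_i-N\mathsf PG\Bigr|\le C\sqrt{Hd}.$$
Now (17) proves the bounds on $\sum_iD_i$. The decomposition holds with $D_i'=\bar G_i$. ∎

### B.5. Proof of Lemma 5

We replace $\hat f$ by a density from a short deterministic list. We then apply the coding bound familiar from minimum description length theory (Barron and Cover, 1991).

**Step 1. Construction.** For $k\in F$, put
$$\bar n_k=\lceil n_k\rceil,\qquad m_k=\min\{\bar n_k,\lceil\nu\rceil+d\}.$$
Call $k$ *small* if $\bar n_k\le d$; then $m_k=\bar n_k$. Otherwise call it *large*; then $m_k\ge d$ and $m_k\ge\sum_iw_{ik}^2$. Let $\gamma_k=e^{-(M+1)J/\bar n_k}$ for small $k$, and $\gamma_k=1$ for large $k$.

Put $\tilde p_{kj}(y)=p_{\mu_{kj}}(y)+1/\bar n_k$. Round this number at random to one of its two neighbors in the grid $\exp(m_k^{-1/2}\mathbb Z)$, preserving its mean. Do so independently over $k,j,y$, and call the result $p^\sharp_{kj}(y)$. With $\pi_F$ the total weight of $F$, define
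$$f^\sharp(x)=\frac{\lceil N(1-\pi_F)\rceil}Nf_0(x)+\sum_{k\in F}\frac{\bar n_k\gamma_k}N\prod_jp^\sharp_{kj}(x_j).$$

In Steps 1 and 2, expectations are over the rounding only. The expected total mass of the $k$th product is $(1+(M+1)/\bar n_k)^J$. For small $k$, multiplication by $\gamma_k$ makes this at most one. For large $k$, it is at most $1+CJ/\bar n_k$. By (5),
$$\mathbb E\sum_xf^\sharp(x)\le1+Cd/N.\tag{19}$$

**Step 2. The loss in log-likelihood.** Fix a subject $i$, and put
$$Y_k=\prod_j\frac{p^\sharp_{kj}(R_{ij})}{\tilde p_{kj}(R_{ij})}.$$
The factors are independent, have mean one, and have logarithms bounded by $m_k^{-1/2}\le1$. Hence $\mathbb E\log Y_k\ge-CJ/m_k$. For large $k$, we have $J/m_k\le1$, so all moments of fixed order, positive or negative, of the partial products are bounded. Burkholder's inequality then gives $\|Y_k-1\|_4^2\le CJ/m_k$.

Let $W=\sum_{k\in F}w_{ik}\gamma_kY_k$ and $V=1-w_i+W$. By the construction and concavity of the logarithm,
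$$\log\frac{f^\sharp(R_i)}{\hat f(R_i)}\ge\log\bigl\{(1-w_i)e^{-D_i}+W\bigr\}\ge\log V-D_i-\frac WV|D_i|.\tag{20}$$
The ratio $W/V$ is increasing and concave in $W$, and $\mathbb EW\le w_i$. So $\mathbb E(W/V)\le w_i$.

Put $U=1+\sum_{k\text{ large}}w_{ik}(Y_k-1)$. Concavity gives
$$\log V\ge\log U+\frac1U\sum_{k\text{ small}}w_{ik}\log(\gamma_kY_k).$$
The variable $U$ has mean one and is independent of the small components. Convexity gives $\mathbb EU^{-2}\le C$. Using $\log U\ge(U-1)-(U-1)^2/U$ and the Cauchy–Schwarz inequality,
$$\mathbb E\log V\ge-CJ\sum_{k\text{ large}}\frac{w_{ik}^2}{m_k}-CJ\sum_{k\text{ small}}\frac{w_{ik}}{\bar n_k}.$$
The sum of the right side over $i$ is at least $-Cd$.

By (19) and Jensen's inequality, normalizing $f^\sharp$ costs at most $Cd$ in expected log-likelihood. So some outcome of the rounding, normalized to a density $f^\flat$, satisfies
$$\mathcal L(\hat f)\le\mathcal L(f^\flat)+Cd+\sum_iD_i+\sum_iw_i|D_i|.\tag{21}$$

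**Step 3. Counting the outcomes.** By (5),
$$\mu_k-\sum_l\frac{n_{kl}}{n_k}\theta_l=\frac1{n_k}\sum_iw_{ik}\xi_i.$$
For a unit vector $v$, the average $n_k^{-1}\sum_iw_{ik}\langle v,\xi_i\rangle^2$ is at most $2/\bar n_k$ times the sum of the $\bar n_k$ largest values of $\langle v,\xi_i\rangle^2$. Round the coefficients $n_{kl}/n_k$ to a probability vector with entries in $N^{-1}\mathbb Z$, and let $\bar\theta_k$ be the resulting convex combination of the $\theta_l$. Lemma 1(a) gives
$$\|\mu_k-\bar\theta_k\|^2\le s_k^2:=C\{d/\bar n_k+\log(eN/\bar n_k)\}.\tag{22}$$

The *type* of an outcome consists of $|F|$, $\lceil N(1-\pi_F)\rceil$ and the triples $(\bar n_k,m_k,\bar\theta_k)$. There are at most $N^C$ types. For each type, list all densities $f^\flat$ that can arise from parameters satisfying (22). These lists are deterministic.

To count the arrays $p_k^\sharp$, divide $\mathbb R^d$ into cubes of side $m_k^{-1/2}$. By volume, at most $C^d(1+m_ks_k^2/d)^{d/2}$ cubes meet the ball (22). Specify the cube containing $\mu_k$. Specify also the set of items with $\|\mu_{kj}-\bar\theta_{kj}\|>\rho$, in at most $2^J$ ways.

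There are at most $s_k^2/\rho^2$ such items. Since $\tilde p_{kj}(y)\in[1/\bar n_k,2]$, each has at most $(C\sqrt{m_k}\log(e\bar n_k))^{M+1}$ rounded values. For every other item, $\log\tilde p_{kj}$ is determined up to $Cm_k^{-1/2}$, which leaves at most $C$ rounded values. So the logarithm of the number of arrays is at most
$$\Phi_k=\frac d2\log\Bigl(1+\frac{m_ks_k^2}d\Bigr)+Cd+Cs_k^2\log\bigl(2m_k\log(e\bar n_k)\bigr).$$

Put $\zeta=1+\nu/d$, so that $m_k\le2\zeta d$. For small $k$, we have $m_k\log(eN/\bar n_k)\le d(L+1)$. For large $k$, we have $\log(eN/\bar n_k)\le L+1$. In both cases $m_ks_k^2/d\le C\zeta L$.

Since $m_k\le\bar n_k$ and $\log N\le d$, the last term of $\Phi_k$ is at most $Cd+C(\log\zeta+\log d)\log N$. We also have $\log d\,\log N=o(d\lambda)$. This is clear if $d>\sqrt N$. Otherwise $\lambda\ge\log\log N-1$, and it follows from $d/\log N\to\infty$. Using $\log\zeta\le\sqrt{\nu/d}$, we obtain
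$$\Phi_k\le(1+o(1))\frac{d\lambda}2+C\sqrt{d\nu}.\tag{23}$$

**Step 4. The union bound.** For a fixed density $f$, the weighted arithmetic–geometric mean inequality gives
$$\mathbb Ee^{\mathcal L(f)-\mathcal L(f_0)}=\prod_l\Bigl(\sum_xp_{\theta_l}(x)\frac{f(x)}{f_0(x)}\Bigr)^{N_l}\le\Bigl(\sum_xf(x)\Bigr)^N=1.$$
Apply Markov's inequality and a union bound over the types and their lists. With high probability, every listed density satisfies
$$\mathcal L(f^\flat)-\mathcal L(f_0)\le\sum_{k\in F}\Phi_k+C\log N+Ad.$$
Combining this with (21) and (23) proves the lemma. ∎
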